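# Counting m unitary-class symmetry sectors takes of order m³ levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Giraud, Macé, Vernier and Alet showed that gap ratios can reveal the number of symmetry sectors hidden in a chaotic spectrum. We determine how far any method can go in this task when the sectors are independent, of equal size and in the unitary class. Telling $m$ sectors from $m+1$ requires of order $m^3$ levels in total, whatever statistic is used. This holds for complete spectra of the circular unitary ensemble and for windows of superposed sine processes. For $R$ complete circular spectra of $N$ levels, with $m\to\infty$, $N/m\to\infty$ and $RN/m^3\to c$, the best probability of success tends to $\frac12[1+\operatorname{erf}\sqrt{c/8}]$. It is attained by measuring the slope of the spectral form factor. The proof evaluates the likelihood ratio produced by moving one level from one sector to another. For the orthogonal and symplectic classes we obtain the $m^3$ lower bound only for blocks of bounded size.

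## I. Introduction

A chaotic system with an unresolved symmetry has a spectrum made of several interlaced random matrix spectra. The spacings of such a superposition were computed by Rosenzweig and Porter [1]. Giraud, Macé, Vernier and Alet [2] did the same for the gap ratio of Oganesyan and Huse [3], and used the result to identify sectors in clock models, Floquet chains and anyonic chains. They also asked how much data this takes. In their numerical experiment, 40 spectra of 180 levels separate two orthogonal sectors from three, with a reported success rate of about 89%.

The task quickly becomes harder as the number $m$ of sectors grows. In Table I of Ref. [2], the mean ratios for 11 and 12 unitary sectors differ by less than $10^{-4}$. Other diagnostics include higher-order ratios [4,5], spectral decimation [6] and the two-level correlation function [7]. Each gives a procedure, but none says what the best procedure could achieve. Every sector is a very rigid sequence, so a test that used the exact positions of all the levels might conceivably do far better than any of them.

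In this work we settle the question for equal sectors in the unitary class. We prove that every test needs of order $m^3$ levels. For circular spectra with many large blocks we also find the exact limiting error probability. In that limit the form factor carries all the usable information, and adding gap ratios of any order does not lower the error.

Section II defines the problem and states the results. Section III contains the proofs, and Sec. IV gives some orders of magnitude. Section V discusses earlier work and open cases. The Appendix treats the other Dyson classes.

## II. The setting

### A. Random matrix ensembles

The eigenvalues $z_1,\dots,z_n$ of a CUE($n$) matrix lie on the unit circle, with density proportional to $\prod_{a<b}|z_a-z_b|^2$. The traces $p_k=\sum_a z_a^k$ satisfy $\mathbb E|p_k|^2=\min(k,n)$ for $k\ge1$. We need two further known facts.

First, for $k\ge l\ge1$ and $g(x)=\max(n-x,0)$, one has [8]
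$$
\operatorname{Cov}(|p_k|^2,|p_l|^2)=\delta_{kl}\min(k,n)^2+2g(k)-g(k+l)-g(k-l).\tag{1}
$$
Second, for a real trigonometric polynomial $\varphi=\sum_{k\neq0}\varphi_kz^k$,
$$
\mathbb E\exp\sum_a\varphi(z_a)\le\exp\sum_{k\ge1}k|\varphi_k|^2,\tag{2}
$$
because the left side increases with $n$ to its strong Szegő limit [9].

### B. Compound spectra and tests

For block sizes $\mathbf n=(n_1,n_2,\dots)$, let $X$ be the unlabelled union of independent CUE($n_i$) spectra, and let $P_{\mathbf n}$ be its law. From now on $p_k=\sum_ip_k^{(i)}$ is the trace over all blocks. The form factor is
$$
S(k)=\mathbb E|p_k|^2=\sum_is_i(k),\qquad s_i(k)=\min(k,n_i).
$$
The last three terms of Eq. (1) form a fourth cumulant, which is nonpositive because $g$ is convex. Cumulants add over blocks, so
$$
\operatorname{Var}\sum_ka_k|p_k|^2\le\sum_ka_k^2S(k)^2\qquad(a_k\ge0).\tag{3}
$$
For coefficients of both signs, the same bound holds with a factor 2.

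We write $P_{N,m}$ when $N$ levels are shared among $m$ blocks whose sizes differ by at most one. By a theorem of Rains [10], this is also the law of the spectrum of $U^m$ for $U$ in CUE($N$).

Let $d_R(P,Q)$ be the total variation distance between $P^{\otimes R}$ and $Q^{\otimes R}$. With $R$ independent spectra and equal priors, the best test between $P$ and $Q$ succeeds with probability $(1+d_R)/2$. Subadditivity of the squared Hellinger distance gives
$$
d_R(P,Q)\le\sqrt R\,\big\|\sqrt{dP}-\sqrt{dQ}\big\|_2\le\sqrt R\,\|dQ/dP-1\|_{L^2(P)}.\tag{4}
$$

### C. Summary of the results

For $N>m$, define the measured slope of the form factor by
$$
\hat m=\frac1{Rj}\sum_{\text{spectra}}\ \sum_{k=1}^{j}\frac{|p_k|^2}{k},\qquad j=\Big\lfloor\frac N{m+1}\Big\rfloor .
$$
Its mean is $m$ under $P_{N,m}$ and $m+1$ under $P_{N,m+1}$. The *ramp test* compares $\hat m$ with $m+\frac12$. By Eq. (3) and Chebyshev's inequality, its error probability is at most
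$$
4(m+1)^2/(Rj).\tag{5}
$$
So of order $m^3$ levels suffice. Our main result is the converse.

**Theorem 1 (equal sectors).** There is an absolute constant $C$ such that, for all $N,m,R\ge1$,
$$
d_R(P_{N,m},P_{N,m+1})\le C\sqrt{RN/m^3}.\tag{6}
$$
If $m\to\infty$, $N/m\to\infty$ and $RN/m^3\to c\in[0,\infty]$, then
$$
d_R(P_{N,m},P_{N,m+1})\to\operatorname{erf}\sqrt{c/8},
$$
and the success probability of the ramp test tends to the optimal value.

Taking $R=1$, the spectra of $U^m$ and $U^{m+1}$ become indistinguishable when $m\gg N^{1/3}$.

The additional sector may also be smaller than the others. Let $Q_j$ be the law with one block of size $j$ and $m$ blocks sharing the other $N-j$ levels as equally as possible. Then $Q_0=P_{N,m}$, and $Q_j=P_{N,m+1}$ for $j=\lfloor N/(m+1)\rfloor$.

**Theorem 2 (a smaller sector).** Fix $A$, and suppose that $N\le m^A$ and $1\le j\le N/(m+1)$. Then
$$
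d_R(Q_0,Q_j)\le C_A\sqrt{Rj}/m.
$$
If moreover $m,j\to\infty$ and
$$
\frac{Rj}{m^2}\Big(2-\frac{mj}N\Big)\to c\in(0,\infty),
$$
then $d_R(Q_0,Q_j)\to\operatorname{erf}\sqrt{c/8}$. In this limit the log-likelihood ratio is an affine function of the $|p_k|^2$, up to a term that tends to zero in probability.

For Hamiltonians one usually observes a window in the bulk of the spectrum. Let $W_{N,m}$ be the law on $[0,N]$ of $m$ superposed independent sine processes (the GUE bulk limit), each of density $1/m$.

**Theorem 3 (bulk windows).** For all $N,m,R\ge1$, one has $d_R(W_{N,m},W_{N,m+1})\le C\sqrt{RN/m^3}$. If $N\ge m$, some test has error probability at most $Cm^3/(RN)$.

## III. Analytical results

The density of a compound spectrum is a sum over all assignments of levels to blocks. We never evaluate this sum. Instead we empty the extra block one level at a time, and write each likelihood ratio as the conditional expectation of a function of small variance.

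### A. Likelihood ratios from weighted averages

Let $w$ be a positive continuous function on the circle. Define
$$
\mathbb E^wf=\frac{\mathbb E\big[f\prod_{z\in X}w(z)\big]}{D_{\mathbf n}(w)},\qquad D_{\mathbf n}(w)=\mathbb E\prod_{z\in X}w(z)=\prod_iD_{n_i}(w).
$$
Here $f$ may depend on the block labels, $D_n(w)$ is the $n\times n$ Toeplitz determinant of $w$, and $D_0=1$. The blocks remain independent under $\mathbb E^w$.

**Lemma 1.** Let $\mathbf n$ and $\mathbf n'$ have the same total size. If $f$ is bounded and $\mathbb E^wf=D_{\mathbf n'}(w)/D_{\mathbf n}(w)-1$ for all $w$, then $dP_{\mathbf n'}/dP_{\mathbf n}=1+\mathbb E[f\mid X]$.

*Proof.* The measures $P_{\mathbf n'}$ and $(1+\mathbb E[f\mid X])P_{\mathbf n}$ give the same integral to every product $\prod_{z\in X}w(z)$. By the Stone–Weierstrass theorem, these products span a dense set of continuous functions of $X$. ∎

For an interval $I$ of integers, let $\Pi_I$ be the orthogonal projection in $L^2(w\,d\theta/2\pi)$ onto the span of $\{z^b:b\in I\}$. For $a\notin I$, write
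$$
\Pi_Iz^a=\sum_{b\in I}Z^I_{ab}(w)\,z^b .
$$
We call $Z^I_{ab}$ an *entry* of size $|I|$ and *charge* $a-b$. It is unchanged when $I$, $a$ and $b$ are translated together.

On a block of size $|I|$, let $\chi^I_{ab}$ be the determinant $\det(z_i^c)_{c\in I}$ with the exponent $b$ replaced by $a$, divided by the original determinant. Cramer's rule and Andréief's identity give
$$
Z^I_{ab}=\mathbb E^w\chi^I_{ab}.
$$
For fixed $I$, the $\chi^I_{ab}$ are, up to sign, distinct nontrivial irreducible characters of the unitary group. They are therefore orthonormal and have mean zero under $\mathbb E$.

The entries of a given charge $k$ form a *diagonal* with $\min(|k|,|I|)$ elements. The corresponding characters add up to the trace $p_k$ of the block.

### B. Three identities

**Lemma 2.** (a) For $1\le t\le q$, with $I=[1,q]$ and $J=[0,t-1]$,
$$
\frac{D_{q+1}D_{t-1}}{D_qD_t}-1=-\sum_{k=t}^qZ^I_{0k}Z^J_{k0}.\tag{7}
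$$
(b) For $J\subset I$, $a\notin I$ and $b\in J$,
$$
Z^J_{ab}-Z^I_{ab}=\sum_{c\in I\setminus J}Z^I_{ac}Z^J_{cb}.\tag{8}
$$
(c) Let $Z=Z^{[0,n-1]}$, $\alpha=Z_{n,0}$ and $\alpha'=Z_{-1,n-1}$. For $a\notin[0,n]$ and $1\le b\le n-1$, put $x=Z_{a,0}$ and $y=Z_{a-1,n-1}$. Then
$$
(1-\alpha\alpha')(Z_{ab}-Z_{a-1,b-1})=(y-\alpha'x)Z_{nb}-(x-\alpha y)Z_{-1,b-1}.\tag{9}
$$

*Proof.* (a) Let $u=1-\Pi_I1$ and $v=1-\Pi_{[1,t-1]}1$. The Gram determinant formula gives $\langle u,1\rangle=D_{q+1}/D_q$ and $\langle v,1\rangle=D_t/D_{t-1}$. The vector $\Pi_Ju$ is orthogonal to $z,\dots,z^{t-1}$, so it is a multiple of $v$. Pairing with 1 shows that the multiple is $\langle u,1\rangle/\langle v,1\rangle$. Comparing constant coefficients gives Eq. (7).

(b) This is the identity $\Pi_J=\Pi_J\Pi_I$.

(c) Put $I=[0,n-1]$ and $I'=[1,n]$. A polynomial of degree at most $n$ that is orthogonal to $z,\dots,z^{n-1}$ is determined by its coefficients of $1$ and $z^n$. Three such polynomials are
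$$
h=\Pi_Iz^a-\Pi_{I'}z^a,\qquad u=z^n-\Pi_Iz^n,\qquad u'=1-\Pi_{I'}1 .
$$
Their pairs of coefficients are $(x,-y)$, $(-\alpha,1)$ and $(1,-\alpha')$. Hence $(1-\alpha\alpha')h=(\alpha'x-y)u+(x-\alpha y)u'$. Now take the coefficient of $z^b$. ∎

### C. Averaging over many blocks

Equations (8) and (9) say that entries of equal charge differ by products of entries. When many blocks are available, a product is much cheaper to represent than a single entry, because each factor can be averaged over its own set of blocks. We now make this quantitative.

Fix $\kappa\ge3$, and suppose that $M$ blocks of size $n\le M^\kappa$ are available. A *monomial* is a product of one or more characters $\chi$, taken on different blocks. Its charge is the sum of their charges. A *form* is a finite linear combination of monomials. Distinct monomials are orthonormal, and $\mathbb E^w$ sends a monomial to the product of the corresponding entries. Norms are taken in $L^2(\mathbb E)$.

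Let $\Psi(w)$ be a polynomial in the entries whose terms all have charge $k$. We write $\Psi\prec\delta$ if, for each $\vartheta\in(0,1)$, there is $C=C(\vartheta,\kappa)$ with the following property. For $M\ge C$ there is a form $f$ of charge $k$, using at most $\vartheta M$ blocks, all of size $n$, such that
$$
\mathbb E^wf=\Psi(w)\ \text{ for all }w,\qquad\|f\|^2\le\delta\,(\log M)^C .
$$
The constant is uniform in $n$ and in all indices. We write $\prec_q$ or $\prec_{q,q'}$ if $f$ may also use one or two designated blocks of the indicated sizes.

Three rules follow from the definition.

1. Bounds add over a bounded number of terms, and a common bound is preserved by any convex combination. This is the triangle inequality, with all forms placed on the same blocks.
2. If $\Psi_c\prec\delta_c$ and $\Phi_c\prec\delta'_c$, and the $\Psi_c$ have distinct charges, then $\sum_c\Psi_c\Phi_c\prec\sum_c\delta_c\delta'_c$. Indeed, place the two families on disjoint sets of at most $\vartheta M/2$ blocks; the products are then orthogonal. Each family may also use its own designated block.
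3. The average of $\ell$ distinct entries on one diagonal of size $n$ is $\prec1/(M\ell)$. Indeed, average their characters over $\lfloor\vartheta M\rfloor$ blocks.

For $k\neq0$, put
$$
\langle k\rangle=\min(|k|,n),\qquad\varepsilon_k=\frac1{M\langle k\rangle}.
$$
One of $\langle c\rangle$ and $\langle k-c\rangle$ is at least $\langle k\rangle/2$, so $\varepsilon_c\varepsilon_{k-c}\le2\varepsilon_k(\varepsilon_c+\varepsilon_{k-c})$. Hence, for sums over at most $\kappa n$ distinct values of $c$ with all indices nonzero,
$$
\sum_c\varepsilon_c\le\frac{C\log M}M,\qquad\sum_c\varepsilon_c\varepsilon_{k-c}\le\frac{C\log M}M\,\varepsilon_k .\tag{10}
$$
Let $L_k$ be the average of the whole diagonal of size $n$ and charge $k$. Rule 3 gives $L_k\prec\varepsilon_k$.

**Lemma 3.** Every entry $Z$ of size $n$ and charge $k$ satisfies $Z\prec\varepsilon_k$ and $Z-L_k\prec\varepsilon_k/M$.

*Proof.* Let $H(\delta)$ be the statement that, for all $k$, every entry of size $n$ and charge $k$ is $\prec\varepsilon_k+\delta$. Rule 3 gives $H(1/M)$. Assume $H(\delta)$ for some $\delta\le1/M$.

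Let $\ell\le\langle k\rangle$, and let $\Delta$ be the difference of two entries of charge $k$ that are fewer than $\ell$ steps apart. Summing Eq. (9) along the diagonal gives
$$
\Delta=\alpha\alpha'\Delta+\Sigma_1+\Sigma_2+\alpha\Sigma_3+\alpha'\Sigma_4 .
$$
Up to sign, each $\Sigma_i$ is a sum of fewer than $\ell$ products of two entries, and each of the two factors runs through distinct charges.

In $\Sigma_1$ and $\Sigma_2$ the two charges add up to $k$. By Rule 2 these sums are $\prec\sum_c(\varepsilon_c+\delta)(\varepsilon_{k-c}+\delta)$, so Eq. (10) gives
$$
\Sigma_1,\Sigma_2\prec(\varepsilon_k+\delta)/M+\ell\delta^2 .
$$
In the same way, using $\varepsilon_c\le1/M$, we get $\Sigma_3,\Sigma_4\prec M^{-2}+\ell\delta^2$. The entries $\alpha$ and $\alpha'$ have charges $\pm n$, so $\alpha,\alpha',\Delta\prec\varepsilon_k+\delta\le2/M$. Altogether,
$$
\Delta\prec(\varepsilon_k+\delta)/M+\ell\delta^2.\tag{11}
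$$

Any entry $Z$ equals the average of $\ell$ consecutive entries that include it, plus an average of such differences. Thus
$$
Z\prec\frac1{M\ell}+\frac{\varepsilon_k+\delta}M+\ell\delta^2 .
$$
Choosing $\ell=\min\big(\langle k\rangle,\lceil1/(\delta\sqrt M)\rceil\big)$ gives $H(\delta/\sqrt M)$.

After a number of iterations depending only on $\kappa$, we reach $\delta\le M^{-2}n^{-1}\le\varepsilon_k/M$. This proves the first claim. Equation (11) with $\ell=\langle k\rangle$ then proves the second. ∎

**Lemma 4.** Every entry $Z$ of size $q\le\kappa n$ and charge $k$ satisfies $Z-L_k\prec_q\varepsilon_k/M$.

*Proof.* Let $Z=Z^I_{ab}$. If $q\le n$, extend $I$ away from $a$ to an interval $I_0$ of size $n$. If $q>n$, choose an interval $I_0\subset I$ of size $n$ that contains $b$. By Eq. (8), $Z-Z^{I_0}_{ab}$ is, up to sign, a sum of at most $\kappa n$ products. Each product has one entry of size $n$ and one of size $q$, and their charges add up to $k$.

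Suppose that, for all $k$, the entries of size $q$ and charge $k$ are $\prec_q\varepsilon_k+\delta$. This holds for $\delta=1$, by using the character itself. Lemma 3, Rule 2 and Eq. (10) then give
$$
Z-L_k\prec_q(\varepsilon_k+\delta)/M .
$$
So $\delta$ may be replaced by $\delta/M$. After boundedly many iterations $\delta\le\varepsilon_n$, and the claim follows. ∎

### D. Moving one level

**Proposition 5.** Suppose that $\mathbf n$ has at most $\kappa M$ blocks, all of size at most $\kappa n$, and that at least $M$ of them have size $n\le M^\kappa$. Obtain $\mathbf n'$ by replacing two blocks of sizes $1\le t\le q$ with blocks of sizes $t-1$ and $q+1$. With $S$ the form factor of $\mathbf n$, put
$$
Y=-\sum_{k=t}^q\frac{|p_k|^2-S(k)}{S(k)^2},\qquad\sigma^2=\sum_{k=t}^q\frac1{S(k)^2}.
$$
For $M\ge M_0(\kappa)$ there is a form $f$ of charge zero such that
$$
\frac{dP_{\mathbf n'}}{dP_{\mathbf n}}=1+\mathbb E[f\mid X],\qquad\|f-Y\|\le\rho\sigma,\qquad\|f\|\le2\sigma,
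$$
where $\rho=M^{-1/2}(\log M)^{C(\kappa)}$.

The move lowers $S(k)$ by one for $t\le k\le q$ and leaves it unchanged elsewhere. Thus $Y$ is the first-order change of likelihood that one would obtain if the $p_k$ were independent complex Gaussians.

*Proof.* The assumptions give $1\le\varepsilon_kS(k)\le\kappa^2$ and $s_i(k)/S(k)\le\kappa/M$. All sums over $k$ run from $t$ to $q$.

Fix two different blocks $i$ and $i'$. Let $F_k$ be an average of entries of size $n_i$ and charge $k$, and let $G_k$ be an average of entries of size $n_{i'}$ and charge $-k$. Write
$$
F_kG_k-L_kL_{-k}=(F_k-L_k)G_k+L_k(G_k-L_{-k}).
$$
For $|c_k|\le1$, Lemma 4 and Rule 2 give
$$
\sum_kc_k(F_kG_k-L_kL_{-k})\prec_{n_i,n_{i'}}\sigma^2/M,\qquad\sum_kc_kL_kL_{-k}\prec\sigma^2.\tag{12}
$$
We use these bounds with $\vartheta=1/2$, so enough blocks other than $i$ and $i'$ are available.

Call a functional *negligible* if it equals $\mathbb E^we$ for a form $e$ of charge zero on the blocks of $\mathbf n$, with $\|e\|\le\sigma M^{-1/2}(\log M)^C$. By Eqs. (7) and (12), the functional
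$$
D_{\mathbf n'}/D_{\mathbf n}-1+\sum_kL_kL_{-k}
$$
is negligible.

Next consider the off-diagonal part of $Y$, which is the form
$$
Y^\circ=-\sum_kS(k)^{-2}\sum_{i\neq i'}p_k^{(i)}p_{-k}^{(i')}.
$$
Its terms are orthogonal, so $\|Y^\circ\|\le\sigma$. The quantity $\mathbb E^wp^{(i)}_k$ is $s_i(k)$ times an average of entries. There are at most $\kappa^2M^2$ pairs $(i,i')$. For each $k$ their weights $s_is_{i'}/S^2$ are at most $\kappa^2/M^2$, and they add up to $1-O(1/M)$. Applying Eq. (12) to each pair and using the triangle inequality, we find that $\mathbb E^wY^\circ+\sum_kL_kL_{-k}$ is negligible too.

Therefore $D_{\mathbf n'}/D_{\mathbf n}-1=\mathbb E^w(Y^\circ+e)$ with $e$ as above. Lemma 1 applies to $f=Y^\circ+e$. Finally, Eq. (3) applied to each block gives
$$
\|Y-Y^\circ\|^2\le\sum_k\sum_is_i(k)^2/S(k)^4\le\kappa\sigma^2/M.\qquad∎
$$

### E. Removing a sector: the lower bound

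For $t=j,\dots,1$, we pass from $Q_t$ to $Q_{t-1}$ by moving one level out of the extra block. The level goes to a smallest of the other $m$ blocks, whose size is
$$
q_t=\lfloor(N-t)/m\rfloor\ge j.
$$
At least $M=\lceil m/2\rceil$ blocks share a size $n\in\{q_t,q_t+1\}$. So for large $m$, Proposition 5 applies with $\kappa=\max(3,2A)$. Denote its quantities by $S_t$, $Y_t$, $\sigma_t$ and $f_t$.

For $t\le k\le q_t$ we have $S_t(k)=mk+t$, and hence $\sigma_t^2\le2/(m^2t)$. Equation (4) gives
$$
d_R(Q_0,Q_j)\le\sum_{t=1}^j2\sqrt R\,\sigma_t\le6\sqrt{Rj}/m.\tag{13}
$$
Bounded values of $m$ are covered by increasing the constant. This proves the inequality in Theorem 2.

Taking $A=3$ proves Eq. (6) for $m<N\le m^3$. For $N>m^3$ the bound is trivial, and for $N\le m$ the two laws coincide.

### F. The optimal test

We now work in the limit of Theorem 2, where $R/m^2=O(1/j)$. Let $\bar Y_t$ be the sum of $Y_t$ over the $R$ spectra, and let $\Lambda=\sum_t\bar Y_t$. Let $\Gamma$ be the density of $Q_0^{\otimes R}$ with respect to $Q_j^{\otimes R}$. Probabilities refer to $Q_j^{\otimes R}$ unless stated otherwise.

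**1. Reduction to the form factor.** Put $u_t=(jt)^{-1/2}$. Then $\sqrt R\,\sigma_t=O(u_t)$, $\sum_t u_t\le2$ and $\sum_t u_t^2\to0$.

The density $\Gamma_t$ of $Q_{t-1}^{\otimes R}$ with respect to $Q_t^{\otimes R}$ is a product of $R$ independent factors $1+\mathbb E[f_t\mid X]$. In its expansion, the terms of degree at least two are orthogonal and have total norm $O(u_t^2)$. So, uniformly in $t$,
$$
\|\Gamma_t-1-\bar Y_t\|_{L^2(Q_t^{\otimes R})}=O(\rho u_t+u_t^2)=o(u_t).\tag{14}
$$

We have $0\le S_j(k)-S_t(k)\le\min(k,j)$, so
$$
|\mathbb E\bar Y_t|\le\frac R{m^2}\sum_{k\ge t}\frac{\min(k,j)}{k^2}\le\frac R{m^2}\Big(2+\log\frac jt\Big)=O(u_t).
$$
Equation (3) gives $\operatorname{Var}\bar Y_t\le4R\sigma_t^2$. Hence $\sum_t|\bar Y_t|$ has bounded mean, and $\sum_t\bar Y_t^2\to0$ in probability.

Let $V_t=\prod_{s\le t}(1+\bar Y_s)$, with $V_0=1$. Telescoping gives the identity of signed measures
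$$
Q_0^{\otimes R}-V_jQ_j^{\otimes R}=\sum_{t=1}^jV_{t-1}(\Gamma_t-1-\bar Y_t)\,Q_t^{\otimes R}.
$$
On the event $\sum_t|\bar Y_t|\le K$, every $|V_t|$ is at most $e^K$. By Eq. (14), the right side restricted to this event has total variation $o(1)$. The event has probability $1-O(1/K)$, and $K$ is arbitrary. Thus $\Gamma-V_j\to0$ in probability, and so
$$
\log\Gamma=\Lambda+o(1)\quad\text{in probability}.\tag{15}
$$

**2. Mean and variance.** Let $\nu_k$ be the number of steps $t$ with $t\le k\le q_t$. For $k\le q_j$ it equals $\min(k,j)$. It is nonzero for at most $j/m+1$ further values of $k$, and there it is at most $j$. Hence
$$
\frac R{m^2}\sum_k\frac{\nu_k^2}{k^2}=\frac{Rj}{m^2}\Big(2-\frac j{q_j}+o(1)\Big)\to c,\qquad\frac R{m^2}\sum_k\frac{\nu_k}{k^2}\to0 .
$$
Each of these $\nu_k$ steps lowers $S(k)$ by one, starting from a value between $mk$ and $(m+1)k$. Therefore
$$
\mathbb E\Lambda=-R\sum_k\sum_{i=0}^{\nu_k-1}\frac i{(S_j(k)-i)^2}\to-\frac c2,
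$$
and
$$
\Lambda-\mathbb E\Lambda=-\sum_{\text{spectra}}\sum_ka_k\big(|p_k|^2-S_j(k)\big),\qquad a_k=\frac{\nu_k}{m^2k^2}\big(1+O(1/m)\big).\tag{16}
$$

Put $v=\sum_kk^2a_k^2$, so that $Rm^2v\to c$. By Eq. (3), the single-block terms in Eq. (16) have total variance $O(Rmv)\to0$. Up to sign, the rest is the sum, over spectra and over pairs $i<i'$, of
$$
\zeta_{ii'}=2\operatorname{Re}\sum_ka_k\,p^{(i)}_kp^{(i')}_{-k}.
$$
The variance of this sum tends to $c$.

**3. Gaussian limit.** We use de Jong's theorem [11]. It concerns sums of functions of pairs of independent variables, each function being centred in either argument. Such a sum is asymptotically normal if its normalized fourth moment tends to 3 and the largest share of the variance involving any one variable tends to zero. Here that share is $O(1/m)$.

Conditionally on block $i'$, Eq. (2) bounds the fourth moment of $\zeta_{ii'}$ by $C\big(\sum_kka_k^2|p_k^{(i')}|^2\big)^2$. Equation (2) also gives $\mathbb E|p_k^{(i')}|^4\le Ck^2$. By Minkowski's inequality, $\mathbb E\zeta_{ii'}^4\le Cv^2$.

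In the fourth moment of the sum, a term vanishes if some block occurs in it only once. Three kinds of terms remain.

- Terms involving at most three blocks contribute $O(Rm^3v^2)\to0$.
- A cycle through four blocks contributes at most $2\sum_k(ka_k)^4=O(v/m^4)$. All such cycles together give $O(Rv)\to0$.
- Two disjoint pairs, each taken twice, contribute $3c^2+o(1)$ in total.

So $\log\Gamma$ converges in law to a Gaussian variable $G$ of mean $-c/2$ and variance $c$. It follows that
$$
d_R=\mathbb E(1-\Gamma)_+\to\mathbb E(1-e^G)_+=\operatorname{erf}\sqrt{c/8}.
$$
By Le Cam's first lemma [12] the two hypotheses are contiguous, so Eq. (15) holds under both. This proves Theorem 2.

**4. The ramp test.** In Theorem 1, the cases $c=0$ and $c=\infty$ follow from Eqs. (6) and (5). Otherwise $N\le m^4$ eventually, and Theorem 2 applies with $j=\lfloor N/(m+1)\rfloor$ and $mj/N\to1$.

For $k\le j$ we then have $a_k=(1+O(1/m))/(m^2k)$, and at most $j/m+2$ other coefficients are nonzero. By Eq. (3), dropping these corrections changes Eq. (16) by a term of variance $O(1/m+1/j)$. Hence
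$$
\log\Gamma=-c\,\big(\hat m-m-\tfrac12\big)+o(1)\quad\text{in probability}.
$$
So the ramp test agrees with the likelihood ratio test with probability tending to one, and by contiguity this holds under both hypotheses. Theorem 1 is proved.

### G. Bulk windows

We first show that observing only a fraction of the circle reduces the information in a form at least proportionally.

**Lemma 6.** Let $E$ be an arc covering a fraction $\omega$ of the circle, and let $\mathcal F_E$ be generated by the labelled levels in $E$. Every form $f$ of definite charge satisfies $\|\mathbb E[f\mid\mathcal F_E]\|^2\le8\omega\|f\|^2$.

*Proof.* First let $f=\sum_bc_b\chi^I_{b+k,b}$ involve a single block. Let $\Omega$ be the normalized determinant $\det(z_i^c)_{c\in I}$, so that $|\Omega|^2$ is the CUE density. For an operator $B$ on $L^2$ of the circle, let $\hat B$ be the sum of its actions on the coordinates $z_i$.

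Let $T$ send $z^b$ to $c_bz^{b+k}$ for the indices $b$ that occur in $f$, and send all other powers to zero. Then $f\Omega=\hat T\Omega$ and $\hat T^*\Omega=0$, and $\|f\|=\|T\|_{\rm HS}$.

A bounded function $F$ of the levels in $E$ commutes with the action of $1_{E^c}T1_{E^c}$ on each coordinate. Put $B=T-1_{E^c}T1_{E^c}$ and $\tau=\langle\Omega|\hat B|\Omega\rangle$. Then
$$
\mathbb E[Ff]=\langle\Omega|[F,\hat T]|\Omega\rangle=\langle\Omega|[F,\hat B-\tau]|\Omega\rangle .
$$
Expanding in orthonormal determinants gives $\|(\hat B-\tau)\Omega\|^2=\sum_{a\notin I,\,b\in I}|B_{ab}|^2\le\|B\|^2_{\rm HS}$. The same bound holds for the adjoint. Hence $|\mathbb E[Ff]|\le2\|F\|\,\|B\|_{\rm HS}$.

Both $TT^*$ and $T^*T$ are diagonal in the basis of powers of $z$, so
$$
\|B\|^2_{\rm HS}\le\|1_ET\|_{\rm HS}^2+\|T1_E\|_{\rm HS}^2=2\omega\|f\|^2 .
$$
This proves the single-block case.

For a general form, group the monomials by the set of blocks they use. Conditioning acts block by block and preserves zero means, so different groups stay orthogonal. Within a group, single out one block and write the group as $\sum_\mu f_\mu g_\mu$, where the $g_\mu$ are distinct monomials in the other blocks (or the constant 1). Each $f_\mu$ has a definite charge. Conditioning the chosen block therefore gives the factor $8\omega$, and conditioning the others cannot increase the norm. ∎

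*Lower bound in Theorem 3.* We may assume that $m$ is large and $RN\le m^3$. Place $N'=m^{12}$ levels on a circle of length $N'$, and observe the arc $[0,N]$. Apply Lemma 6, with $\omega=N/N'$, to each $f_t$ in the derivation of Eq. (13). The restrictions of $P_{N',m}$ and $P_{N',m+1}$ to the arc then satisfy
$$
d_R\le6\sqrt{8\omega RN'/m^3}\le17\sqrt{RN/m^3}.
$$

It remains to replace each circular block by a sine process. The sine process of density $1/m$ is determinantal with kernel $K=\int_0^{1/m}e^{2\pi i\xi(x-y)}d\xi$. The kernel $K'$ of a circular block is a Riemann sum for this integral, with mesh $1/N'$. On $L^2[0,N]$ the integrand has trace norm $N$, and it is Lipschitz in $\xi$ with constant $4\pi N^2$ in that norm. So $\eta=\|K-K'\|_1\le CN^2/N'$. The same holds with $m+1$ in place of $m$.

Determinantal processes with kernels $0\le K_1\le K_2\le1$ can be coupled so that the first is contained in the second [13]. Their total variation distance is thus at most $\operatorname{tr}(K_2-K_1)$. Apply this along the chain
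$$
K\ \ge\ \frac K{1+\eta}\ \le\ \frac{K+(K'-K)_+}{1+\eta}\ \ge\ \frac{K'}{1+\eta}\ \le\ K'.
$$
The cost is at most $2\eta(N+1)$ per block. The total cost is at most $CmRN^3/N'\le Cm^{-2}\le C\sqrt{RN/m^3}$.

*Upper bound in Theorem 3.* Take $b=\lfloor4N/m\rfloor$ disjoint bins of length $m/4$, and let $\Theta$ be the sum over bins of $(\text{count}-m/4)^2$. With $\mu$ sectors, the mean per bin is
$$
\frac m4-\iint_{[0,m/4]^2}\frac{\mu\sin^2(\pi(x-y)/\mu)}{\pi^2(x-y)^2}\,dx\,dy .
$$
For $\mu\in[m,m+1]$, put $\phi=\pi|x-y|/\mu\le\pi/4$. The $\mu$-derivative of the integrand is
$$
\frac{\sin\phi\,(\sin\phi-2\phi\cos\phi)}{\mu^2\phi^2}\le-\frac1{3\mu^2}.
$$
So the two means of $\Theta$ differ by at least $b/192$.

The covariance matrix of the bin counts of one sector is bounded by its Poisson value, hence by $1/4$ times the identity. The terms of $\Theta$ that involve two sectors therefore have variance $O(m^2b)$. For the terms that involve one sector, split each squared centred count as $x_+^2+x_-^2$. Each part is monotone in the count, so negative association [13] bounds their total variance by $O(mb)$. Averaging over the $R$ windows and applying Chebyshev's inequality gives an error $O(m^2/(Rb))=O(m^3/(RN))$. ∎

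## IV. Illustrations

In the limit of Theorem 1, a success rate of 95% requires $RN\simeq10.8\,m^3$. Only the product $RN$ matters there, so larger spectra and more realizations are interchangeable.

A rough comparison with Ref. [2], which is not a theorem, gives an idea of the possible gain. For 11 against 12 unitary sectors, the tabulated mean ratios differ by $9\times10^{-5}$, while a single ratio fluctuates by about $0.28$. If the ratios are treated as independent, 95% success takes about $10^8$ levels. The asymptotic formula gives about $1.4\times10^4$ for the ramp test. The gap ratio keeps the practical advantage that it needs no unfolding. Our lower bounds hold even when the mean density is known exactly.

The bounds also limit approximate counting. Summing Eq. (6) over consecutive values shows that $m$ and $m+d$ equal sectors are indistinguishable when $d\ll m^{3/2}/\sqrt{RN}$. By Theorem 2, if $N$ is at most polynomial in $m$, an extra smaller sector is invisible until it has contributed of order $m^2$ levels to the data.

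## V. Summary, relation to earlier work and perspectives

For equal unitary sectors, counting takes of order $m^3$ levels. For circular spectra with many large blocks, the slope of the form factor is an asymptotically optimal test.

### A. Relation to earlier work

The use of two-level correlations to estimate the number of superposed sequences is classical [7], and we claim no novelty for the ramp test itself. What is new is that no other test does better. We know of no earlier lower bound of this order valid for all tests. References [2,4–6] propose particular diagnostics and assess them analytically or numerically.

The closest rigorous work that we know is that of Irfan [14]. It gives sharp total variation asymptotics for the single trace $\operatorname{tr}U^m$ against a Gaussian. It also compares the spectrum of $U^m$ with a Poisson process on a window of fixed unfolded length, sharpening a bound of Decreusefond and Vasseur. Theorems 1 and 3 instead compare two compound spectra with each other, over the whole circle or over windows of any length.

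Several of our tools are borrowed. Weighted averages of characters are Toeplitz minors, as studied by Bump and Diaconis [15]. The identities of Lemma 2 are of the type familiar from the Szegő recursion [9] and the Gohberg–Semencul formula. The variance reduction follows Rao–Blackwell and Hoeffding's theory of U-statistics [16]. Treating Fourier modes as independent Gaussians is Whittle's approximation [17]. Lemmas 3 and 4, which justify it here for the full likelihood ratio, are the main new step.

### B. Perspectives

The proof relies on the determinantal structure of the unitary class. We expect the exponent 3 to hold also for large orthogonal or symplectic blocks, but we have not proved this. The orthogonal case is the one met in most examples of Ref. [2].

Proposition 5 allows unequal sectors, provided a fixed fraction of them share one size comparable to the largest. Spectra in which all sizes differ would need a further argument.

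## Appendix: Other Dyson classes with bounded blocks

Replace each CUE block by a circular $\beta$-ensemble with $\beta>0$. We show that Eq. (6) holds for $N\le Am$, with a constant depending on $\beta$ and $A$.

We may assume that $N>m$ and that $m$ is large. The two lists of block sizes then share at least $m-A$ nonempty blocks of bounded size. The remaining blocks hold a bounded number $J$ of levels, the same under both hypotheses. Their symmetrized density $F$ is bounded and invariant under rotations.

Group the shared blocks in pairs. The density of the union of a pair is continuous. It is positive whenever all points but one are distinct, since two coinciding points can be assigned to different blocks. By compactness, the law of the union is a mixture with a component, of weight $\gamma(\beta,A)>0$, in which one point is uniform and independent of the others. This is Doeblin's splitting argument.

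The spectrum therefore contains $B$ independent uniform points, where $B$ is binomial with mean of order $m$. Reveal $B$ and all the other levels of the shared blocks. This can only increase the distance between the hypotheses.

The remaining $B+J$ points have a density equal to the average of $F$ over their $J$-element subsets. Two terms of this average are uncorrelated unless their subsets share at least two points, because the one-point marginals of $F$ are uniform. The density thus has variance $O((B+1)^{-2})$ under the uniform law, for either hypothesis.

The squared Hellinger distance between the hypotheses is therefore $O(\mathbb E(B+1)^{-2})=O(m^{-2})$. Equation (4) gives $d_R\le C\sqrt R/m\le C\sqrt{RN/m^3}$. ∎

## References

[1] N. Rosenzweig and C. E. Porter, Phys. Rev. **120**, 1698 (1960).

[2] O. Giraud, N. Macé, É. Vernier and F. Alet, Phys. Rev. X **12**, 011006 (2022), arXiv:2008.11173.

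[3] V. Oganesyan and D. A. Huse, Phys. Rev. B **75**, 155111 (2007).

[4] S. H. Tekur and M. S. Santhanam, Phys. Rev. Research **2**, 032063 (2020).

[5] N. Vyas, S. H. Tekur and M. S. Santhanam, arXiv:2610.03108.

[6] F. He, A. Hutsalyuk, G. Mussardo and A. Stampiggi, arXiv:2602.20256.

[7] T. Guhr, A. Müller-Groeling and H. A. Weidenmüller, Phys. Rep. **299**, 189 (1998).

[8] F. Haake, H.-J. Sommers and J. Weber, arXiv:chao-dyn/9906024; A. Aguirre, A. Soshnikov and J. Sumpter, arXiv:1912.07110, Corollary 4.2.

[9] B. Simon, *Orthogonal Polynomials on the Unit Circle*, Part 1 (AMS, 2005).

[10] E. M. Rains, *Images of eigenvalue distributions under power maps*, arXiv:math/0008079.

[11] P. de Jong, Probab. Theory Relat. Fields **75**, 261 (1987).

[12] A. W. van der Vaart, *Asymptotic Statistics* (Cambridge University Press, 1998), Chap. 6.

[13] R. Lyons, *Determinantal probability: basic properties and conjectures*, Proc. ICM 2014, Sec. 3.

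[14] A. Irfan, arXiv:2610.32570.

[15] D. Bump and P. Diaconis, J. Combin. Theory Ser. A **97**, 252 (2002).

[16] W. Hoeffding, Ann. Math. Statist. **19**, 293 (1948).

[17] P. Whittle, Ark. Mat. **2**, 423 (1953).
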